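\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\IPL}{\operatorname{IPL}}
\newcommand{\TPL}{\operatorname{TPL}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\diag}{\operatorname{diag}}

\title{Haar-like Sparsification of Strictly Ultrametric Matrices:\\
A Short Proof by Exchanging Subtrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strictly ultrametric matrix is encoded by a weighted rooted binary tree, and
that tree carries an orthonormal basis of Haar-like wavelets. Gorman and Lladser
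bounded the fraction of non-zero entries of the matrix in this basis by means of
the tree's path length. From the asymptotic mean and variance of the path length,
they deduced that the fraction tends to zero in probability when the tree is
uniform among ordered binary trees with $n$ leaves. We give a short,
self-contained proof of both statements. The first follows by treating one edge
at a time. The second follows by exchanging two subtrees, and requires no
generating functions, enumeration of trees, or asymptotic formulas. For a uniform
tree with any non-negative branch lengths, the proof shows that the fraction has
mean square at most $16/n$. Repeating the exchange shows that it exceeds any fixed
positive threshold with probability exponentially small in $n$.
\end{abstract}

\section{Introduction}

Ultrametric matrices describe covariances that are generated by a hierarchy, such
as those of a trait among related organisms. They are typically dense, and those
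arising from reference phylogenies can be too large to store. It is therefore
useful to know a basis in which most of their entries vanish.

A symmetric $n\times n$ matrix $S$ with non-negative entries is \emph{strictly
ultrametric} when $S(i,j)\ge\min\{S(i,k),S(k,j)\}$ for all $i,j,k$, and each
diagonal entry is positive and larger than the other entries in its row. Such
matrices are best handled through the following trees, whose name we take
from~\cite{GL}.

\begin{definition}
An \emph{out-rooted bifurcating tree} (ORB-tree) is a finite rooted tree in which
the root $\circ$ has one child, and every other node is either a leaf or has two
ordered children. Each edge $e$ has a length $\ell(e)\ge0$. The \emph{covariance
matrix} of the tree is
\begin{equation}\label{eq:S}
S:=\sum_{e}\ell(e)\,\delta_e\,\delta_e',
\end{equation}
where $\delta_e$ is the indicator vector of the leaves below $e$, and the prime
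denotes transposition.
\end{definition}

Thus $S(i,j)$ is the length shared by the paths from the leaves $i$ and $j$ to the
root. Strictly ultrametric matrices are exactly the covariance matrices of
ORB-trees whose edges ending at a leaf have positive length;
see~\cite{NV} and~\cite[Section~1]{GL}. We work directly with~\eqref{eq:S}, and
need neither this correspondence nor the positivity.

Gorman and Lladser~\cite{GL} expressed $S$ in the Haar-like basis of Gavish,
Nadler and Coifman~\cite{GNC}. Their sparsification theorem comes in three steps:
a formula for the action of $S$ on each wavelet \cite[Theorem~2.3]{GL}; a lower
bound, valid for every tree, on the fraction $\zeta$ of vanishing entries
\cite[Theorem~3.4]{GL}; and the conclusion that $\zeta\to1$ in probability for a
uniformly random tree with $n\to\infty$ leaves \cite[Corollary~3.8]{GL}. The first
step is proved there by a case analysis over pairs of leaves. The third applies
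Cantelli's inequality to asymptotic formulas for the mean and variance of the
internal path length, which come from analytic combinatorics~\cite{FS}. Svihla and
Lladser~\cite{SL} carried the same plan over to $k$-regular trees, with the help
of hypergeometric functions.

One can avoid the variance by applying Markov's inequality to the exact mean path
length, which has elementary derivations~\cite{GFZ,KR}. That route still has to
count the trees and estimate a central binomial coefficient. It also bounds the
probability that $1-\zeta\ge t/\sqrt n$ only by $O(1/t)$, whereas the proof
in~\cite{GL} gives $O(1/t^2)$.

This paper proves all three steps from the definitions, and keeps the $O(1/t^2)$
bound. The main point is that \emph{marking two ancestors of a node is equivalent
to marking one node on a different branch}: an exchange of two subtrees turns
either marking into the other. A node of depth $d$ has about $d^2/2$ pairs of
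ancestors, while the whole tree has only $2n$ nodes. So $d^2$ is $O(n)$ on average
over all trees and nodes, which is all that sparsification requires.

Several ingredients have precedents. The count of ancestor--descendant pairs in
Theorem~\ref{thm:zeta} is that of~\cite{GL}, organized by depth as in~\cite{SL}.
Writing an operator as a sum of averages over nested sets, and applying each
average to a wavelet, is standard for hierarchical Laplacians; see~\cite{BGPW},
and~\cite[Section~3]{ML} for finite trees. Surgery on marked trees is also
classical, as in the bijections of Joyal~\cite{Joy} and R\'emy~\cite{Rem}. Finally,
it is well known that uniform binary trees have height of order $\sqrt n$, with
sub-Gaussian tails~\cite{ADJ,AD}, so our contribution is the proof and not the
order of the estimates. We are not aware of an earlier use of the exchange in
Lemma~\ref{lem:exchange} to bound depths.

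\subsection{Paper organization}

Section~\ref{sec:haar} computes the action of $S$ on the Haar-like basis.
Section~\ref{sec:sparse} derives the bound on $\zeta$ for a fixed tree, and
Section~\ref{sec:random} treats uniformly random trees. This completes the proof
of the theorem of~\cite{GL}. Section~\ref{sec:exp}, which is a supplement, repeats
the exchange to make the probability of failure exponentially small. None of our
proofs relies on a cited result.

\subsection{Paper notation and terminology}

Throughout, $T$ is an ORB-tree with $n\ge1$ leaves. Its sets of nodes, leaves and
internal nodes are $V$, $L$ and $I$, with $\circ\in I$. Then $|L|=|I|=n$ and
$|V|=2n$. Functions on $L$ are identified with column vectors.

We write $u\preceq v$, and call $u$ an ancestor of $v$ and $v$ a descendant of
$u$, when $u$ lies on the path from $\circ$ to $v$, endpoints included. We write
$u\prec v$ when also $u\ne v$. Two nodes are \emph{comparable} when one is an
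ancestor of the other. The deepest common ancestor of $u$ and $v$ is $u\wedge v$.
The \emph{depth} $d(v)$ is the number of nodes $u\prec v$, and the \emph{internal
path length} is $\IPL(T):=\sum_{v\in I}d(v)$.

The subtree formed by the descendants of $v$ is $T(v)$, and $L(v)$ is the set of
leaves in it. Incomparable nodes have no common descendant, so their leaf sets are
disjoint. For an edge $e$, we let $L(e)$ be the set of leaves below it. The
children of $v\in I\setminus\{\circ\}$ are $v0$ and $v1$.

\section{Haar-like basis of ORB-trees}\label{sec:haar}

We begin with the basis, which has one vector for each internal node.

\begin{definition}[\cite{GNC,GL}]
Let $\varphi_\circ$ be the constant $1/\sqrt n$ on $L$. For
$v\in I\setminus\{\circ\}$, let
\[
\varphi_v:=\sqrt{\frac{|L(v0)|\,|L(v1)|}{|L(v)|}}
\left(\frac{\mathbf 1_{L(v0)}}{|L(v0)|}-\frac{\mathbf 1_{L(v1)}}{|L(v1)|}\right).
\]
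The \emph{Haar-like matrix} $\Phi$ has the vectors $\varphi_v$, $v\in I$, as
columns.
\end{definition}

The matrix $\Phi$ is orthogonal (see the Appendix), so $\Phi'S\Phi$ is similar to
$S$. We use only the following properties, which can be read off the definition:
\begin{itemize}
\item[(a)] $\varphi_v$ vanishes outside $L(v)$;
\item[(b)] $\varphi_v$ is constant on $L(w)$ whenever $v\prec w$;
\item[(c)] the entries of $\varphi_v$ add up to zero if $v\ne\circ$.
\end{itemize}

\begin{definition}[\cite{GL}]
For $i\in L$ and $v\in I$, the \emph{trace length} $\ell^*(i,v)$ is the sum of
$|L(e)|\,\ell(e)$ over the edges $e$ of the path between $i$ and $v$. The vector
with entries $\ell^*(i,v)$, $i\in L$, is denoted $\ell^*(L,v)$.
\end{definition}

\begin{theorem}[{\cite[Theorem~2.3]{GL}}]\label{thm:action}
For every $v\in I$, $\;S\varphi_v=\diag(\ell^*(L,v))\,\varphi_v$.
\end{theorem}

\begin{proof}
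If an edge $e$ is not in $T(v)$, then $v\ne\circ$ and $L(e)$ either contains
$L(v)$ or misses it, so $\delta_e'\varphi_v=0$ by (a) and (c). If $e$ is in
$T(v)$, then $\delta_e'\varphi_v=|L(e)|\,\varphi_v(i)$ for each $i\in L(e)$, by
(b). Hence~\eqref{eq:S} gives
\[
(S\varphi_v)(i)=\varphi_v(i)\sum_{e\text{ in }T(v):\ i\in L(e)}|L(e)|\,\ell(e).
\]
The sum is $\ell^*(i,v)$ if $i\in L(v)$, and $\varphi_v(i)=0$ otherwise.
\end{proof}

\section{Sparsification of Covariance Matrices of ORB-trees}\label{sec:sparse}

Let $\zeta$ be the fraction of the $n^2$ entries of $\Phi'S\Phi$ that vanish. It
is controlled by the following quantity, which does not involve branch lengths:
\[
\kappa:=\frac1{n^2}\sum_{v\in I}\big(2d(v)+1\big)=\frac1n+\frac{2\IPL(T)}{n^2}.
\]

\begin{theorem}[{\cite[Theorem~3.4]{GL}}]\label{thm:zeta}
For every ORB-tree, $\zeta\ge1-\kappa$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:action}, $S\varphi_v$ vanishes outside $L(v)$. So
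$\varphi_u'S\varphi_v=0$ unless $u$ and $v$ are comparable. Each $v\in I$ is the
deeper member of exactly $2d(v)+1$ comparable pairs in $I\times I$, namely
$(v,v)$, and $(u,v)$ and $(v,u)$ for $u\prec v$.
\end{proof}

In~\cite{GL} the bound is written in terms of the tree $\mathring T$ spanned by
$I$. This tree has $|\mathring T|=n$ nodes, total path length
$\TPL(\mathring T)=\IPL(T)$, and average subtree size
$\avg(\mathring T)=1+\IPL(T)/n$, since each $v\in I$ belongs to $d(v)+1$ of its
subtrees. Therefore
\[
1-\kappa=1-\frac1{|L|}-2\frac{\TPL(\mathring T)}{|\mathring T|^2}
=1+\frac1{|L|}-2\frac{\avg(\mathring T)}{|\mathring T|},
\]
which are the two forms given there.

\subsection{Sparsification of covariance matrices of large random ORB-trees}
\label{sec:random}

Let $\mathcal T_n$ be the finite set of ORB-trees with $n$ leaves, with ordered
children but without labels or lengths. From now on $\TT$ is uniform on
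$\mathcal T_n$; this is the Catalan model used in~\cite{GL}. Its branch lengths
may be assigned in any way, and may depend on $\TT$.

If $y$ and $w$ are incomparable, to \emph{exchange} $T(y)$ and $T(w)$ is to detach
both subtrees and attach each where the other was. Marked nodes travel with their
subtree. The result is again in $\mathcal T_n$, and a second exchange undoes the
first. Figure~\ref{fig:exchange} shows the exchange that we use.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.8,thick,dot/.style={circle,fill,inner sep=1.6pt}]
\begin{scope}
\node[dot,label=right:$\circ$] (o) at (0,1) {};
\node[dot,label=right:$x$] (x) at (0,0) {};
\node[dot,label=left:$w$] (w) at (-1.2,-.8) {};
\node[dot,label=right:$y$] (y) at (1.6,-1.7) {};
\draw[dashed] (o)--(x)--(y);
\draw (x)--(w);
\draw (-1.2,-.8)--(-1.8,-2)--(-.6,-2)--cycle;
\draw (1.6,-1.7)--(.8,-3.2)--(2.4,-3.2)--cycle;
\node[dot,label=right:$v$] at (1.45,-2.8) {};
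\end{scope}
\draw[<->] (3.2,-1)--(4.6,-1);
\begin{scope}[xshift=7.6cm]
\node[dot,label=right:$\circ$] (o2) at (0,1) {};
\node[dot,label=right:$x$] (x2) at (0,0) {};
\node[dot,label=left:$y$] (y2) at (-1.2,-.8) {};
\node[dot,label=right:$w$] (w2) at (1.6,-1.7) {};
\draw[dashed] (o2)--(x2)--(w2);
\draw (x2)--(y2);
\draw (-1.2,-.8)--(-2,-2.3)--(-.4,-2.3)--cycle;
\draw (1.6,-1.7)--(1,-2.9)--(2.2,-2.9)--cycle;
\node[dot,label=right:$v$] at (-1.35,-1.9) {};
\end{scope}
\end{tikzpicture}
\caption{\textbf{Two ancestors become one incomparable node.} Solid segments from
$x$ are edges, dashed segments are paths, and triangles are subtrees. On the left,
$x$ and $y$ determine $w$. On the right, $v$ and $w$ determine $x$ and $y$.}
\label{fig:exchange}
\end{figure}

\begin{lemma}\label{lem:exchange}
If $\TT$ is uniform on $\mathcal T_n$ then
\[
\EE\sum_{v\in I}\binom{d(v)}2
=\EE\,\big|\{(v,w)\in I\times V:\ v\text{ and }w\text{ are incomparable}\}\big|.
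\]
\end{lemma}

\begin{proof}
Multiplied by $|\mathcal T_n|$, the two sides are the sizes of
\begin{align*}
A&:=\{(T,v,x,y):\ T\in\mathcal T_n,\ v\in I,\ \circ\prec x\prec y\preceq v\},\\
B&:=\{(T,v,w):\ T\in\mathcal T_n,\ v\in I,\ w\in V\text{ incomparable with }v\}.
\end{align*}
Given an element of $A$, let $w$ be the child of $x$ that is not an ancestor of
$y$, and exchange $T(y)$ and $T(w)$. Now $y$ is a child of $x$ and an ancestor of
$v$, while $w$ descends from the other child of $x$. So we have an element of $B$,
in which
\begin{equation}\label{eq:recover}
x=v\wedge w,\qquad y=\text{the child of $x$ that is an ancestor of $v$}.
\end{equation}
Conversely, given an element of $B$, define $x$ and $y$ by~\eqref{eq:recover}.
Here $x\ne\circ$ because the root has only one child. Exchanging $T(y)$ and $T(w)$
makes $w$ a child of $x$ and $y$ a descendant of the other child, which yields an
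element of $A$. The two maps are mutually inverse.
\end{proof}

For example, $\mathcal T_4$ consists of four caterpillars and one balanced tree,
and $|A|=4\cdot4+2=18=4\cdot3+6=|B|$.

\begin{theorem}\label{thm:random}
If $\TT$ is uniform on $\mathcal T_n$ then, for any non-negative branch lengths,
\[
\EE\big[(1-\zeta)^2\big]\le\EE\big[\kappa^2\big]\le\frac{16}n.
\]
In particular, $\PP\big(1-\zeta\ge t/\sqrt n\big)\le16/t^2$ for all $t>0$, and
$\zeta\to1$ in probability as $n\to\infty$.
\end{theorem}

\begin{proof}
A node $v$ is comparable with its $d(v)+1$ ancestors, hence incomparable with at
most $2n-1-d(v)$ nodes. So Lemma~\ref{lem:exchange} gives
\[
\EE\sum_{v\in I}\left\{\binom{d(v)}2+d(v)\right\}\le n(2n-1).
\]
Since $(2d+1)^2=8\big\{\binom d2+d\big\}+1$, the Cauchy--Schwarz inequality yields
\[
\EE\big[\kappa^2\big]\le\frac1{n^3}\,\EE\sum_{v\in I}\big(2d(v)+1\big)^2
\le\frac{8n(2n-1)+n}{n^3}\le\frac{16}n.
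\]
The rest follows from Theorem~\ref{thm:zeta} and Markov's inequality.
\end{proof}

This proves \cite[Corollary~3.8]{GL}. It also recovers the quantitative estimate
in the proof of that corollary, with an explicit constant. Indeed,
$\IPL(\TT)/n^2\le\kappa/2$, so for all $n\ge1$ and $t\ge1$,
\[
\PP\left(\frac{\IPL(\TT)}{n^2}\le\frac{3t}{\sqrt n}\right)
\ge1-\frac{16}{36t^2}\ge\frac{t^2}{1+t^2}.
\]

\begin{remark}
The argument also gives \cite[Corollary~3.3]{SL}. There $k\ge2$ is fixed, the tree
is uniform among ordered trees with $m$ internal nodes in which the root has one
child and all other internal nodes have $k$, and each of the latter carries $k-1$
wavelets satisfying (a)--(c). Define $\kappa$ with $m$ in place of $n$, and let
$m\ge2$. As $|L|=1+(k-1)(m-1)\ge(k-1)m/2$, the proofs of
Theorems~\ref{thm:action} and~\ref{thm:zeta} give
$1-\zeta\le(k-1)^2m^2\kappa/|L|^2\le4\kappa$. In Lemma~\ref{lem:exchange}, take
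$w$ to be the first child of $x$ that is not an ancestor of $y$.
Then~\eqref{eq:recover} still holds, so the map $A\to B$ is injective. Since
$|V|\le km$, the proof of Theorem~\ref{thm:random} gives
$\EE[\kappa^2]\le8k/m$. Hence $\zeta\to1$ in probability as $m\to\infty$.
\end{remark}

\subsection{Exponentially small probability of failure}\label{sec:exp}

In~\cite{GL}, ``overwhelmingly high probability'' means probability tending to
one. The phrase is often reserved for a failure probability smaller than every
power of $1/n$. Exchanging several pairs of subtrees gives the result in that
sense too.

\begin{theorem}\label{thm:exp}
If $\TT$ is uniform on $\mathcal T_n$ then, for any non-negative branch lengths
and all $\varepsilon>0$,
\[
\PP\left(1-\zeta\ge\frac1n+\varepsilon\right)\le2\,e^{-n\varepsilon^2/128}.
\]
\end{theorem}

\begin{proof}
We first show that, for every integer $r\ge0$,
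\begin{equation}\label{eq:moments}
\EE\sum_{v\in I}\binom{d(v)}{2r}\le n\binom{2n}r.
\end{equation}
For $r=0$ both sides equal $n$. Otherwise, take $T\in\mathcal T_n$, $v\in I$ and
nodes $\circ\prec x_1\prec y_1\prec\dots\prec x_r\prec y_r\preceq v$. Apply the
exchange of Lemma~\ref{lem:exchange} to $(x_1,y_1),\dots,(x_r,y_r)$ in turn,
producing nodes $w_1,\dots,w_r$. The $j$th exchange moves $T(y_j)$ intact, and all
later ones take place inside that subtree. So in the final tree
\eqref{eq:recover} holds for each triple $(x_j,y_j,w_j)$, and
$x_1\prec\dots\prec x_r$. The final tree, the node $v$ and the unordered set
$\{w_1,\dots,w_r\}$ thus determine all the marks in their order, and undoing the
exchanges recovers $T$. There are at most $|\mathcal T_n|\,n\binom{2n}r$ such
outcomes, which proves~\eqref{eq:moments}.

For $0\le s\le1$ and any integer $d\ge0$,
\[
e^{sd/2}\le(1+s)^d\le(1+s)^d+(1-s)^d=2\sum_{r\ge0}\binom d{2r}s^{2r}.
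\]
By convexity and~\eqref{eq:moments}, it follows that
\[
\EE\exp\left(\frac{s\IPL(\TT)}{2n}\right)
\le\EE\,\frac1n\sum_{v\in I}e^{sd(v)/2}\le2(1+s^2)^{2n}\le2e^{2ns^2}.
\]
We may assume that $\varepsilon\le1$, since otherwise the event in the theorem is
empty. By Theorem~\ref{thm:zeta}, that event implies
$\IPL(\TT)/(2n)\ge n\varepsilon/4$. Its probability is therefore at most
$2\exp(2ns^2-ns\varepsilon/4)$, by Markov's inequality. Take $s=\varepsilon/16$.
\end{proof}

\appendix
\section{Orthonormality of Haar-like bases}

This fact is known~\cite{GNC,GL}, and is needed only to interpret $\Phi'S\Phi$ as
a change of basis. The vector $\varphi_\circ$ has norm one, and for $v\ne\circ$
the squared norm of $\varphi_v$ is $(|L(v1)|+|L(v0)|)/|L(v)|=1$. If $u$ and $v$
are incomparable, then $\varphi_u'\varphi_v=0$ by (a). If $u\prec v$, then
$\varphi_u$ is constant on $L(v)$ by (b), so $\varphi_u'\varphi_v=0$ by (a) and
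(c). As $|I|=|L|$, the matrix $\Phi$ is square, hence orthogonal.

\end{document}
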